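# Distributed Experimentation with Correlated Arms and Arbitrary Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

A central planner who cannot pay, persuade or direct its agents can often still withdraw options from them permanently. Lobel, Mani and Reed showed that this control suffices for independent, separated arms when there are enough myopic agents with symmetric priors. We determine what it achieves when the arms are correlated and nothing is assumed about the agents. We consider a Gaussian bandit with $N$ pulls in total and no more agents than periods. For every compact, finite-dimensional family of mean rewards, we characterize the minimax regret up to an additive $\sqrt N$ and a factor polynomial in the dimension and $\log N$. With $J$ arms and means ranging over a finite union of polytopes, the regret is either $\tilde O(\sqrt N)$ or $\tilde\Theta(N^{2^k/(2^{k+1}-1)})$ for some $0\le k<J$, and each of these exponents occurs. With linear rewards on a convex set of arms, it is always $\tilde O(N^{2/3})$ in fixed dimension. On the $d$-dimensional Euclidean ball with $N\ge d^2$, it is $\tilde\Theta(d\sqrt N)$. This is the centralized rate, and it is attained even with one adversarial agent.

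## 1. Introduction

Many organizations learn from decisions that they do not make. The center sees every outcome, while the choices belong to agents who have little reason to try anything new. Payments and selective disclosure are the usual remedies, but they require the center to know how the agents will respond. Lobel et al. [2025] proposed a blunter instrument: the planner may remove arms from everyone's menu, and may never restore them.

Two examples show its appeal. A firm that delegates pricing to its salesforce can strike prices from the approved list. A regulator can withdraw approval from some dosages of a drug. In both examples the arms are correlated, since the outcome at one price or dose is informative about the others. In neither can the center count on a particular learning rule. A salesperson may simply quote a favorite price for as long as it is allowed.

The guarantee of Lobel et al. relies on the agents' learning rule. Their agents begin indifferent among independent arms, and private noise scatters them. With about $\log T$ agents, the scattering gives the planner enough data to discard inferior arms. They leave correlated arms as an open direction. As we show, correlation can destroy the scattering. Any number of Bayesian myopic agents may all stay on one arm, and then every policy that protects the best arm has linear regret.

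Our first question is how much removal can accomplish without help from the agents. We identify an obstruction that we call a *trap*: a sequence of hypotheses that forces the planner to discard arm after arm, each time before it has learned enough. Traps give a lower bound that uses only agents with a fixed ranking of the arms. Our main result is that they are the only obstruction, up to dimension and logarithmic factors and an additive square-root term (Theorems 1 and 2). The matching policy works against all behaviors, including agents who know the true rewards and collude against the planner.

The policy discards an arm once it offers too little information to justify the regret it might cause. Such an arm need not be inferior, and it may be the best one. We prove that if this rule ever removes every nearly optimal arm, then the planner's own past hypotheses form a trap.

Our second question is which regret rates are possible. For finitely many arms whose means range over a finite union of polytopes, the exponents above $1/2$ are exactly
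$$1,\quad \tfrac23,\quad \tfrac47,\quad \tfrac8{15},\quad\dots$$
(Theorem 4). For a convex set of arms with concave polynomial rewards, the exponent is at most $2/3$ and is determined by a comparison of just two reward functions (Theorems 5 and 6). It is at most $1/2$ for pricing with linear demand, uniformly concave revenue and an interior optimum. For linear rewards on the Euclidean ball, the planner matches the centralized regret in both the horizon and the dimension, up to logarithms. In these problems a discarded arm has close substitutes, and the substitutes supply the variation that would otherwise have to come from a population of agents.

## 2. Related Work

Exploration by self-interested agents has been induced through payments [Frazier et al., 2014], recommendations [Kremer et al., 2014] and selective disclosure [Immorlica et al., 2020]. Banihashem et al. [2023] quantify the failures that occur without intervention. Hajiaghayi et al. [2024] study a principal who restricts a utility-maximizing agent's choices but may choose a new restriction in every round.

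The closest paper is Lobel et al. [2025], from which we take the control and the idea of an anchor rate. Their policy is a continuous-time form of action elimination [Even-Dar et al., 2006]. They obtain logarithmic, instance-dependent regret for one behavior and independent arms. We work in discrete time and study the worst case over behaviors and over an arbitrary family of rewards. Neither result contains the other. For independent arms our minimax regret is linear, so some behavioral assumption is necessary in their setting.

Slivkins et al. [2025] characterize when the greedy algorithm succeeds in a finite reward family, and treat infinite families subject to a margin. Their obstruction is a *decoy*, a reward function that agrees with the truth on the decoy's own best arm. They also show that, without decoys, any algorithm that avoids arms identified as suboptimal succeeds. Our condition for sublinear regret (Theorem 3) is a relative of theirs that requires agreement on all nearly optimal arms. The difference matters: linear bandits on a ball have decoys, yet discarding achieves the centralized rate.

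On the technical side, our confidence sets and counting lemma follow Russo and Van Roy [2013]. Charging regret to information is the principle behind Russo and Van Roy [2018] and Foster et al. [2021], whose learners choose their own actions. Two-point moduli go back to Donoho and Liu [1991]. Temporary bans on uninformative prices appear in den Boer and Zwart [2014], and Keskin and Zeevi [2014] establish the square-root rate for centralized pricing. Irrevocable discarding is also studied in streaming bandits [C. Wang, 2023] and in shortlisting [G. Wang, 2026], where the learner controls the sampling. The exponents $2^k/(2^{k+1}-1)$ are known from batched bandits [Perchet et al., 2016] and multi-pass streaming [Agarwal et al., 2022]. There, $k$ comes from a resource limit. Here it comes from the correlation among the arms.

## 3. Model

The set of arms $\mathbb J$ is a compact metric space, possibly finite. The mean reward is an unknown continuous function $\mu:\mathbb J\to[-1,1]$. It belongs to a known family $\mathcal M$ that is compact in the supremum norm. Correlation among the arms is expressed through $\mathcal M$, and $J$ independent arms correspond to $\mathcal M=[-1,1]^J$. We write
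$$\mu^*=\max_x\mu(x),\qquad \Delta_\mu(x)=\mu^*-\mu(x),\qquad K_\eta(\mu)=\{x:\Delta_\mu(x)\le\eta\}.$$

There are $I$ agents and $T$ periods, and $N=IT\ge2$. At the start of period $t$, the planner announces a nonempty closed menu $\mathbb J_t\subseteq\mathbb J_{t-1}$, where $\mathbb J_0=\mathbb J$. Agent $i$ then pulls an arm $x^i_t\in\mathbb J_t$ and earns $\mu(x^i_t)+\xi^i_t$. The $\xi^i_t$ are independent standard normal variables. A policy $\pi$ chooses each menu, possibly at random, from all earlier pulls and rewards.

A *behavior* $B$ is any measurable, possibly randomized rule for the agents' choices. It may depend on $\mu$, $\pi$, the current menu and the entire past, but not on current or future noise. The regret and the minimax regret are
$$Z(\pi,B,\mu)=\mathbb E\sum_{t,i}\Delta_\mu(x^i_t),\qquad Z^*=\inf_\pi\sup_B\sup_{\mu\in\mathcal M}Z(\pi,B,\mu).$$

The simplest behaviors are *fixed rankings*. Here every agent maximizes the same upper semicontinuous score $u$ over the menu, with a fixed rule for ties. These are myopic agents whose beliefs never move. If the planner is told $u$ in advance, the corresponding value is
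$$Z^{\rm fix}=\sup_u\inf_\pi\sup_{\mu\in\mathcal M}Z(\pi,u,\mu)\le Z^*.$$

We use two standard measures of the size of $\mathcal M$. Let $\mathcal N\subseteq\mathcal M$ be a smallest $N^{-1/2}$-net in the supremum norm. Call an arm $x$ *$\varepsilon$-independent* of a list of arms if some $\nu,\nu'\in\mathcal M$ differ by more than $\varepsilon$ at $x$ while their squared differences over the list sum to at most $\varepsilon^2$. The *eluder dimension* $d_{\rm el}$ is the greatest length of a list in which, for some common $\varepsilon\ge N^{-1/2}$, each arm is $\varepsilon$-independent of its predecessors. We take $d_{\rm el}\ge1$ by convention, and set
$$L=\lceil\log_2 4N\rceil,\qquad \beta=3+16\log(2N|\mathcal N|),\qquad D=80\,\beta\, d_{\rm el}L .$$

**Lemma 1.** *If the linear span of $\mathcal M$ has dimension $d\ge1$, then $d_{\rm el}=O(d\log dN)$ and $D=O(d^2\log^3 dN)$.*

We call such a family $d$-dimensional. Every family on $J$ arms has dimension at most $J$. The notation $\tilde O$ and $\tilde\Theta$ hides powers of $\log dN$. All proofs are in the appendix.

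## 4. Agents Who Do Not Experiment

### 4.1 The Cost of Protecting the Best Arm

Elimination policies are designed to keep the best arm with high probability. With correlated arms, this property alone can rule out learning.

**Proposition 1.** *Let $\mathbb J$ be the Euclidean unit ball in $\mathbb R^d$, $d\ge2$, and let $\mathcal M=\{\langle\theta,\cdot\rangle:|\theta|\le1\}$. Suppose each agent maximizes the posterior mean given their own rewards, starting from the uniform prior on $\{|\theta|\le1,\ \theta_1>0\}$. Any policy that keeps a best arm to the end with probability at least $1/2$ under every $\theta$ has worst-case regret at least $N/10$, whatever the number of agents.*

The planner must therefore be willing to discard an arm that may be optimal. We next describe the limits of doing so.

### 4.2 Traps

**Definition 1. Trap:** *For $n,\eta>0$, an $(n,\eta)$-trap of depth $m$ consists of $\mu_0,\dots,\mu_m\in\mathcal M$ and weights $s_0,\dots,s_m\ge1$ such that the sets*
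$$S_k=\Big\{x:\ \Delta_{\mu_k}(x)\ge s_k\eta\ \text{ and }\ (\mu_l(x)-\mu_0(x))^2\le \frac{s_k}{n}\text{ for all }l\le k\Big\}$$
*cover $\mathbb J$. The trap modulus $\rho(n)$ is the supremum of the $\eta$ for which an $(n,\eta)$-trap of depth at most $\log_2(2/\eta)$ exists. It is zero if there is no such $\eta$.*

Consider agents who prefer $S_m$, then $S_{m-1}$, and so on. If $\mu_k$ is the truth, then $n/s_k$ pulls in $S_k$ cost at least $n\eta$. That many pulls cannot reliably distinguish $\mu_0,\dots,\mu_k$. A planner who wants regret well below $n\eta$ must therefore discard $S_k$ before resolving any of these hypotheses. The same reasoning applies at every level, but the planner cannot discard everything.

The modulus is nonincreasing. Multiplying all weights by $c\ge1$ turns an $(n/c,\eta)$-trap into an $(n,\eta/c)$-trap, so
$$\rho(n)\le\rho(n/c)\le c\,\rho(n).\tag{1}$$

### 4.3 Regret Analysis

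**Theorem 1.** *If an $(N,\eta)$-trap of depth $m$ exists, then*
$$Z^{\rm fix}\ge\frac{N\eta}{e(m+1)^3}.$$
*In particular, $Z^{\rm fix}\ge N\rho(N)/(eL^3)-1$.*

## 5. Arbitrary Agents with a Central Planner

### 5.1 Confidence Bounds

Let $\|f\|_t^2$ be the sum of $f(x)^2$ over all pulls $x$ made before period $t$. Let $\hat\mu_t$ be a least-squares fit in $\mathcal N$ to the rewards of those pulls. Starting from $\mathcal M_0=\mathcal M$, define
$$\mathcal M_t=\{\nu\in\mathcal M_{t-1}:\|\nu-\hat\mu_t\|^2_t\le\beta\}.$$
The confidence bounds of an arm and their width are
$$C^+_t(x)=\max_{\nu\in\mathcal M_t}\nu(x),\qquad C^-_t(x)=\min_{\nu\in\mathcal M_t}\nu(x),\qquad w_t(x)=C^+_t(x)-C^-_t(x).$$
These functions are continuous because $\mathcal M$ is equicontinuous. Let $\mathcal G$ be the event that $\mu\in\mathcal M_t$ for all $t\le T$. The next two lemmas hold for every policy and behavior.

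**Lemma 2.** $\mathbb P(\mathcal G)\ge1-1/N$.

**Lemma 3.** *On $\mathcal G$, for each $\varepsilon\ge N^{-1/2}$, at most $d_{\rm el}(4\beta/\varepsilon^2+I)$ pulls satisfy $w_t(x^i_t)>\varepsilon$.*

### 5.2 The Proposed Policy

The anchor of Lobel et al. is the highest lower confidence bound, and it rises over time. We use the highest upper confidence bound, which falls.

**Definition 2. Optimistic anchor:** *$H_t=\max_{\nu\in\mathcal M_t}\nu^*$. Each $\nu^*$ is computed over all arms, including discarded ones.*

**Definition 3. Central planner's policy $\pi^*$:** *Let $n=N/D$ and $\eta=\rho(n)+n^{-1/2}$. In period $t$, keep exactly those arms $x\in\mathbb J_{t-1}$ that satisfy*
$$C^+_t(x)+\eta\big(5+4n\,w_t(x)^2\big)\ \ge\ H_t.\tag{2}$$
*If $\mathcal M_t$ is empty or no arm would remain, leave the menu unchanged from then on.*

The term in $w_t(x)^2$ credits an arm for the information it can still provide. When the agents dwell on an arm, its credit shrinks. If a substantially better outcome remains plausible elsewhere, the arm is removed. The danger is that the agents could exhaust the credit of every good arm in turn. The following lemma, which is the heart of the paper, excludes this.

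**Lemma 4.** *On $\mathcal G$, whatever the agents do, some arm with $\Delta_\mu(x)<\eta$ satisfies (2) in every period.*

To prove it, we follow the anchor as it descends toward $\mu^*$ and record the most optimistic hypothesis at each dyadic height. If every good arm fails (2), these hypotheses form an $(n,\eta)$-trap. This is impossible because $\eta>\rho(n)$.

### 5.3 Regret under the Proposed Policy

**Theorem 2.** *For every behavior $B$ and every $\mu\in\mathcal M$,*
$$Z(\pi^*,B,\mu)\le 12N\rho(N/D)+12\sqrt{DN}+2I d_{\rm el}L+2.$$

Theorems 1 and 2, together with (1), give the characterization. Note that $I\le T$ implies $I\le\sqrt N$.

**Corollary 1.** *Let $I\le T$ and $\Gamma=N\rho(N)+\sqrt N$. Then*
$$\frac{\Gamma}{eL^3}\ \le\ Z^{\rm fix}+\sqrt N\ \le\ Z^*+\sqrt N\ \le\ 12D\,\Gamma .$$

At this precision, agents who know the truth and collude are no more harmful than agents with a known, fixed habit. The number of agents matters only through $N$.

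We can also say exactly when learning is possible. The family has a *blind spot* if there are $\mu,\nu\in\mathcal M$ and $\delta>0$ such that $\nu=\mu$ on $K_\delta(\mu)$ and $\nu^*>\mu^*$.

**Theorem 3.** *Let $\mathcal M$ be finite-dimensional, fix $I$, and let $T\to\infty$. If $\mathcal M$ has a blind spot, then $Z^{\rm fix}=\Omega(N)$. Otherwise $Z^*=o(N)$.*

## 6. The Cost of Decentralization

With full control of the pulls, optimism achieves regret $\tilde O(d\sqrt N)$ in any $d$-dimensional family [Russo and Van Roy, 2013]. We now evaluate the trap modulus and compare with this benchmark. Throughout the section, $I\le T$.

### 6.1 The Case of Finitely Many Arms

Finite unions of polytopes include the linear (with box constraints), monotone, Lipschitz, unimodal and sparse families. Let $\alpha_k=2^k/(2^{k+1}-1)$.

**Theorem 4.** *Suppose there are $J\ge2$ arms and $\mathcal M\subseteq[-1,1]^J$ is a finite union of polytopes. With constants depending on $\mathcal M$, exactly one of the following holds.*

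*(i) $Z^*=\tilde O(\sqrt N)$.*

*(ii) For some $k\in\{0,\dots,J-1\}$, $Z^{\rm fix}=\Omega(N^{\alpha_k})$ and $Z^*=\tilde O(N^{\alpha_k})$.*

*Every $k\in\{0,\dots,J-1\}$ occurs for some such family.*

The proof identifies $k$ through the longest walks in finitely many directed graphs built from $\mathcal M$.

The value $k=J-1$ occurs in the *one-dud family*. One unknown product earns zero, and all the others earn the same unknown amount $h\in[0,1]$. For intuition, take $J=3$ and a target regret $Q$, and suppose the rewards look like pure noise. The agents' favorite arm must go after $Q$ pulls, since it could be the dud with $h=1$. Those pulls do not exclude $h=Q^{-1/2}$, so the second arm must go after $Q^{3/2}$ pulls. The last arm may still be the dud with $h=Q^{-3/4}$. Solving $NQ^{-3/4}=Q$ gives $Q=N^{4/7}$.

### 6.2 The Case of a Convex Set of Arms

**Assumption 1.** *$\mathbb J$ is a compact convex subset of a Euclidean space. Each $\mu\in\mathcal M$ is a polynomial of degree at most $r$ that is concave on $\mathbb J$, where $r\ge1$ is fixed.*

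Under this assumption, traps of depth one suffice. Let $W_\eta(\mu,\nu)=\max_{K_\eta(\mu)}|\nu-\mu|$, and define
$$\omega(n)=\inf\Big\{\eta>0:\ \nu^*-\mu^*\le\eta\big(1+nW_\eta(\mu,\nu)^2\big)\text{ for all }\mu,\nu\in\mathcal M\Big\}.\tag{3}$$
The condition says that a much better alternative must be visible from the nearly optimal arms of $\mu$. It is preserved when $\eta$ increases, and $\omega(n/c)\le c\,\omega(n)$ for $c\ge1$.

**Theorem 5.** *Under Assumption 1, with $\kappa=(4L^2)^r$,*
$$\frac{N\omega(N)-\sqrt N}{16e}\le Z^{\rm fix}\le Z^*\le36N\,\omega\Big(\frac N{\kappa^2D}\Big)+24\sqrt{DN}+2Id_{\rm el}L+2.$$

In the next theorem, the *linear family* consists of all linear functions bounded by one in absolute value on $\mathbb J$.

**Theorem 6.** *Let Assumption 1 hold, and let $\mathcal M$ be $d$-dimensional.*

*(i) $Z^*=\tilde O((dN)^{2/3})$.*

*(ii) For the linear family on a fixed polytope with $d\ge2$, $Z^{\rm fix}=\Omega(N^{2/3})$.*

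*(iii) Suppose that $0<c_1\le c_2$ and that each $\mu\in\mathcal M$ has a maximizer $a$ with $c_1|x-a|^2\le\Delta_\mu(x)\le c_2|x-a|^2$ on $\mathbb J$. Then $Z^*=\tilde O(d\sqrt{Nc_2/c_1})$.*

*(iv) For the linear family on the unit $\ell_p$ ball of $\mathbb R^d$, with $d\ge2$, fixed $1<p<\infty$ and $\gamma=\min\{p,2\}$,*
$$Z^{\rm fix}=\Omega\big(N^{\frac2{2+\gamma}}\big),\qquad Z^*=\tilde O\big(d^{\frac{2\gamma}{2+\gamma}}N^{\frac2{2+\gamma}}\big).$$
*For $p=2$ and $N\ge d^2$, $Z^*=\tilde\Theta(d\sqrt N)$.*

Part (iii) covers multiproduct pricing with mean revenue $x^\top(b-Ax)$. It applies when the eigenvalues of $A+A^\top$ lie between two positive constants and the unconstrained optimal price is feasible. Part (iv) resolves the example of Proposition 1: a planner willing to sacrifice the best arm improves from linear regret to the centralized rate.

## 7. Conclusion

We characterized the regret that a planner can guarantee by permanently removing correlated arms, with no model of its agents. A single policy attains the bound in every compact finite-dimensional family, up to dimension and logarithmic factors and an additive square-root term. The cost of decentralization depends on whether the nearly optimal arms remain informative as they are removed. This cost is at most polylogarithmic on a Euclidean ball, polynomial on a polytope, and prohibitive for independent arms.

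Several questions remain. Our general bounds differ by a polynomial in the dimension, and they do not distinguish rates below $\sqrt N$. The policy optimizes over confidence sets, and we make no claim of computational efficiency. Finally, our general lower bound uses agents who do not learn. It would be useful to know which traps disappear when the agents are known to have diverse, responsive beliefs.

## A. Appendix

### A.1 Proofs for Sections 3 and 4

#### A.1.1 Proof of Lemma 1

A volume comparison gives $|\mathcal N|\le(1+2\sqrt N)^d$, so $\beta=O(d\log N)$.

Take an Auerbach basis $f_1,\dots,f_d$ of the span. Thus $\|f_j\|_\infty=1$, and every coordinate of a function $f$ in the span is at most $\|f\|_\infty$ in absolute value. Put $\phi(x)=(f_1(x),\dots,f_d(x))$, so that $|\phi(x)|^2\le d$.

Let $x_1,\dots,x_m$ be a list as in the definition of $d_{\rm el}$, and let
$$A_j=\frac{\varepsilon^2}{4d}\,\mathrm{Id}+\sum_{l<j}\phi(x_l)\phi(x_l)^\top .$$
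The difference $\nu-\nu'$ that witnesses the independence of $x_j$ has a coordinate vector $v$ with $|v|^2\le4d$. Hence $v^\top A_jv\le2\varepsilon^2$, while $\langle v,\phi(x_j)\rangle^2>\varepsilon^2$. By Cauchy–Schwarz, $\phi(x_j)^\top A_j^{-1}\phi(x_j)>1/2$, and so $\det A_{j+1}>\frac32\det A_j$.

Bounding the final determinant through the trace gives $(3/2)^m\le(1+4dNm)^d$. Therefore $m=O(d\log dN)$. ∎

#### A.1.2 Proof of Proposition 1

While an agent has pulled only $e_1$, their likelihood depends only on $\theta_1$. By symmetry, their posterior mean is a positive multiple of $e_1$. All agents therefore pull $e_1$ for as long as it is available.

The parameters $\theta=e_1/2$ and $\theta'=(e_1+e_2)/2$ give $e_1$ the same mean. The event that $e_1$ is never discarded thus has the same probability under both. This probability is at least $1/2$, because $e_1$ is the unique best arm under $\theta$. The regret under $\theta'$ is consequently at least $N(\sqrt2-1)/4>N/10$. ∎

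#### A.1.3 Proof of Theorem 1

Let $u(x)=\max\{k:x\in S_k\}$. This score is upper semicontinuous because the $S_k$ are closed. Fix any policy and let $k_t=\max_{\mathbb J_t}u$. The sequence $k_t$ is nonincreasing, and every pull in period $t$ lies in $S_{k_t}$.

Give level $k$ the budget $\tau_k=N/((m+1)s_k)$. Let $t^\circ$ be the first period $t$ in which the number of pulls at level $k_t$, including those of period $t$, reaches $\tau_{k_t}$. Since $\sum_k\tau_k\le N$, we have $t^\circ\le T$. Whether $t^\circ=t$ is known before the rewards of period $t$ are drawn.

Write $\mathbb P_k$ for the law under $\mu_k$. Choose $k$ such that the event $F=\{k_{t^\circ}=k\}$ has $\mathbb P_0(F)\ge1/(m+1)$. Define
$$h^i_t=1\{t<t^\circ,\ k_t\ge k\}\,(\mu_k-\mu_0)(x^i_t).$$
This quantity is determined before the rewards of period $t$. Before $t^\circ$, each level $j$ receives fewer than $\tau_j$ pulls. The definition of $S_j$ for $j\ge k$ therefore gives, on every path,
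$$\sum_{t,i}(h^i_t)^2\le\sum_{j\ge k}\tau_j\frac{s_j}N\le1 .$$

Let $\xi^i_t$ denote the noise under $\mathbb P_k$, and put
$$\Lambda=\exp\Big(-\sum h^i_t\xi^i_t-\tfrac12\sum(h^i_t)^2\Big).$$
On $F\cap\{t^\circ=t\}$, all earlier levels are at least $k$. On this event, $\Lambda$ is thus the likelihood ratio of $\mathbb P_0$ to $\mathbb P_k$ for the first $t-1$ periods. The event is determined by those periods and the planner's randomization. Summing over $t$ gives $\mathbb P_0(F)=\mathbb E_k[\Lambda 1_F]$.

The variable $\Lambda^2\exp(-\sum(h^i_t)^2)$ is the terminal value of a martingale with mean one, so $\mathbb E_k\Lambda^2\le e$. Cauchy–Schwarz now yields
$$\mathbb P_k(F)\ge\frac{\mathbb P_0(F)^2}e\ge\frac1{e(m+1)^2}.$$
On $F$, the gaps under $\mu_k$ sum to at least $\tau_ks_k\eta=N\eta/(m+1)$. This proves the first claim.

The second claim is trivial if $\rho(N)\le1/N$. Otherwise, apply the first to values $\eta>1/N$ approaching $\rho(N)$. Their traps satisfy $m+1\le\log_2(4/\eta)\le L$. ∎

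### A.2 Proofs for Section 5

#### A.2.1 Proof of Lemma 2

For $g\in\mathcal N$, let $X_t(g)$ be the sum of $\xi\cdot(g-\mu)(x)$ over the pulls before period $t$. For each sign, $\exp(\pm\frac12X_t(g)-\frac18\|g-\mu\|_t^2)$ is a martingale with mean one. Put $\ell=\log(2N|\mathcal N|)$. By Ville's inequality and a union bound, with probability at least $1-1/N$,
$$|X_t(g)|\le\tfrac14\|g-\mu\|_t^2+2\ell\quad\text{for all $t$ and all }g\in\mathcal N .$$

The squared loss of $g$ minus that of $\mu$ equals $\|g-\mu\|_t^2-2X_t(g)$. It therefore lies between $\frac12\|g-\mu\|_t^2-4\ell$ and $\frac32\|g-\mu\|_t^2+4\ell$. The net point nearest to $\mu$ has $\|g-\mu\|_t^2\le1$. Comparing it with $\hat\mu_t$ gives $\|\hat\mu_t-\mu\|_t^2\le3+16\ell=\beta$. ∎

#### A.2.2 Proof of Lemma 3

Start with an infinite sequence of empty lists. Process the pulls of width greater than $\varepsilon$ in chronological order, and append each to the first list of which it is $\varepsilon$-independent. An empty list always qualifies. No list grows longer than $d_{\rm el}$.

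Consider such a pull $x$ in period $t$. Choose $\nu,\nu'\in\mathcal M_t$ that differ by more than $\varepsilon$ at $x$. They satisfy $\|\nu-\nu'\|_t^2\le4\beta$. On every list that $x$ skips, their squared differences sum to more than $\varepsilon^2$.

Hence $x$ skips at most $4\beta/\varepsilon^2$ lists made up entirely of pulls from earlier periods. At most $I-1$ lists already contain a pull from period $t$. So at most $4\beta/\varepsilon^2+I$ lists are ever used. ∎

#### A.2.3 Proof of Lemma 4

On $\mathcal G$, the excess $G_t=H_t-\mu^*$ is nonincreasing and lies in $[0,2]$. Suppose that every arm $x$ with $\Delta_\mu(x)<\eta$ violates (2) in some period $t=t(x)$. Since $C^+_t(x)\ge\mu(x)>\mu^*-\eta$, the violation implies
$$G_t>4\eta\big(1+n\,w_t(x)^2\big).\tag{4}$$
In particular, $G_1>4\eta$.

Let $m\ge1$ be the largest integer with $2^{m+1}\eta\le G_1$. Then $m\le\log_2(1/\eta)$. For $1\le k\le m$, let $t_k$ be the last period with $G_t\ge2^{k+1}\eta$, and choose $\mu_k\in\mathcal M_{t_k}$ with $\mu_k^*=H_{t_k}$. Note that $t_1\ge\dots\ge t_m$. Put $\mu_0=\mu$ and $s_k=2^k$ for $0\le k\le m$. We claim that this is an $(n,\eta)$-trap.

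An arm with $\Delta_\mu(x)\ge\eta$ lies in $S_0$. For any other arm $x$, let $t=t(x)$, and let $k\in\{1,\dots,m\}$ satisfy
$$2^{k+1}\eta\le G_t<2^{k+2}\eta .$$
By (4), $w_t(x)^2<2^k/n$. For $1\le l\le k$ we have $t\le t_k\le t_l$, so $\mu_l\in\mathcal M_t$. Since also $\mu_0\in\mathcal M_t$,
$$(\mu_l(x)-\mu_0(x))^2\le w_t(x)^2<s_k/n .$$
Finally, using $\eta\ge n^{-1/2}$,
$$\Delta_{\mu_k}(x)\ge\mu^*+2^{k+1}\eta-\mu(x)-w_t(x)\ge2^{k+1}\eta-2^{k/2}n^{-1/2}\ge s_k\eta .$$
Thus $x\in S_k$. The claim follows, and it contradicts $\eta>\rho(n)$. ∎

#### A.2.4 Proof of Theorem 2

By Lemma 2, the complement of $\mathcal G$ contributes at most $2$ to the regret. On $\mathcal G$, Lemma 4 shows that the menu is never frozen, so every pull satisfies (2). Write $w=w_t(x)$ for such a pull. Then
$$\Delta_\mu(x)\le H_t-C^-_t(x)\le w+5\eta+4\eta nw^2\le6\eta+5\eta nw^2 .$$
The last step uses $w\le\eta+w^2/(4\eta)$ and $n\eta^2\ge1$. It follows that
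$$\Delta_\mu(x)\le11\eta+\min\{2,5\eta nw^2\}\,1\{w>n^{-1/2}\}.$$

Let $\varepsilon_j=2^jn^{-1/2}\ge N^{-1/2}$ for $j\ge0$. Since $w\le2$, at most $L$ of the intervals $(\varepsilon_j,2\varepsilon_j]$ contain a width. By Lemma 3, the second term summed over one such interval is at most
$$d_{\rm el}\Big(\frac{4\beta}{\varepsilon_j^2}+I\Big)\min\{2,20\eta n\varepsilon_j^2\}\le d_{\rm el}(80\beta\eta n+2I).$$
The total on $\mathcal G$ is therefore at most $11\eta N+D\eta n+2Id_{\rm el}L=12\eta N+2Id_{\rm el}L$. Substituting the value of $\eta$ completes the proof. ∎

#### A.2.5 Proof of Theorem 3

Given a blind spot, let $\eta=\min\{\delta,\nu^*-\mu^*\}$. With $(\mu_0,\mu_1)=(\mu,\nu)$ and unit weights, $S_1$ contains $K_\eta(\mu)$ and $S_0$ contains all other arms. This is an $(N,\eta)$-trap for every $N$, and Theorem 1 gives linear regret.

For the converse, by Theorem 2 and Lemma 1 it suffices to show that $\rho(n)\to0$ when there is no blind spot. Suppose instead that, for some $\eta>0$, there is an $(n,\eta)$-trap for every $n$.

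In such a trap, $K=K_{\eta/2}(\mu_0)$ is disjoint from $S_0$. Let $k\ge1$ be the lowest level whose set meets $K$. Every arm of $K$ lies in some $S_j$ with $j\ge k$, and a nonempty $S_j$ has $s_j\le2/\eta$. Hence $|\mu_k-\mu_0|\le\sqrt{2/(\eta n)}$ on $K$. Evaluating at $x\in K\cap S_k$ gives
$$\mu_k^*-\mu_0^*=\Delta_{\mu_k}(x)-\Delta_{\mu_0}(x)+(\mu_k-\mu_0)(x)\ge\frac\eta2-\sqrt{\frac2{\eta n}}.$$

By compactness, the pairs $(\mu_0,\mu_k)$ converge uniformly along a subsequence to some $(\mu,\nu)$, and $\nu^*-\mu^*\ge\eta/2$. Each arm of $K_{\eta/4}(\mu)$ eventually belongs to $K$, so $\nu=\mu$ on $K_{\eta/4}(\mu)$. This is a blind spot. ∎

### A.3 Proofs for Section 6

#### A.3.1 Proof of Theorem 4

We first put the modulus in a finite form. Label the arms $1,\dots,J$ in some order, choose $\nu^1,\dots,\nu^J\in\mathcal M$, and set
$$g_j=\Delta_{\nu^j}(j),\qquad y_j=\max_{l\ge j}|\nu^l(j)-\nu^j(j)|.$$
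Let $V(n)$ be the maximum of $\min_jg_j/(1+ny_j^2)$ over all orders and all such choices.

**Lemma 5.** *We have $\rho(n)\le5V(n)$. If $V(n)>0$, there is an $(n,V(n)/4)$-trap of depth $J-1$.*

*Proof.* Given an $(n,\eta)$-trap, assign each arm $j$ a level $k(j)$ with $j\in S_{k(j)}$. Order the arms by nonincreasing level and put $\nu^j=\mu_{k(j)}$. With $s=s_{k(j)}$, we have $g_j\ge s\eta$, and the triangle inequality gives $ny_j^2\le4s$. So $V(n)\ge\eta/5$.

Conversely, take a choice attaining $V(n)$. Put $\mu_k=\nu^{J-k}$ and $s_k=4(1+ny_{J-k}^2)$. For $j=J-k$, we have $g_j\ge s_kV(n)/4$ and $|\mu_l(j)-\mu_0(j)|\le2y_j$ for $l\le k$. Thus $j\in S_k$. ∎

By this lemma and Theorems 1 and 2, it suffices to prove that, for $n\ge1$, either $V(n)=O(n^{-1/2})$ or $V(n)=\Theta(n^{\alpha_k-1})$ for some $k<J$.

*Reduction to graphs.* Fix an order of the arms. The functions $g_j$ and $y_j$ are piecewise affine on $\mathcal M^J$. We can therefore write $\mathcal M^J$ as a finite union of polytopes on each of which they are all affine.

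Consider one of these polytopes, with vertex set $U$, and write its points as convex combinations $\sum_z\lambda_zz$. For $Y\subseteq U$, let $\lambda(Y)=\max_{z\in Y}\lambda_z$, with $\lambda(\emptyset)=0$. A nonnegative affine function is within constant factors of $\lambda(Y)$, where $Y$ is the set of vertices at which it is positive. Replacing the normalization $\sum_z\lambda_z=1$ by $\max_z\lambda_z=1$ also changes our objective by at most a constant factor.

Let $Y_j$ be the set of vertices where $y_j>0$, and choose for each $j$ a vertex $z_j$ where $g_j>0$. If no such choice exists, the polytope contributes zero. It follows that $V(n)$ is within constant factors of the largest of finitely many quantities
$$v(n)=\max_{\lambda\in[0,1]^U,\ \max\lambda=1}\ \min_j\frac{\lambda_{z_j}}{\max\{1,n\lambda(Y_j)^2\}}.$$
For $\eta>0$ and $Q=\eta n$, we have $v(n)\ge\eta$ if and only if some such $\lambda$ satisfies
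$$\lambda_{z_j}\ge\eta\quad\text{and}\quad\lambda_z^2\le\lambda_{z_j}/Q\qquad\text{for all $j$ and all }z\in Y_j.\tag{5}$$
Draw an edge from $z_j$ to each $z\in Y_j$. Let $h(z)$ be the supremum of the lengths of directed walks ending at $z$, and let $k=\max_jh(z_j)$.

*Upper bound.* By induction from (5), a walk of length $l$ ending at $z$ forces $\lambda_z\le Q^{-(1-2^{-l})}$. If the walk ends at some $z_j$, then $\eta\le(\eta n)^{-(1-2^{-l})}$, which rearranges to $\eta\le n^{\alpha_l-1}$. Hence $v(n)\le n^{\alpha_k-1}$ when $k$ is finite, and $v(n)\le n^{-1/2}$ when $k=\infty$.

*Lower bound.* Suppose $k$ is finite. Every edge starts at some $z_j$, so the graph has no cycle. A walk ending at some $z_j$ then visits only distinct vertices among $z_1,\dots,z_J$, which gives $k\le J-1$. Put
$$\eta=n^{\alpha_k-1},\qquad Q=n^{\alpha_k}\ge1,\qquad\lambda_z=Q^{-(1-2^{-h(z)})}.$$
Some vertex has $h=0$, so $\max\lambda=1$. Each $z_j$ has $\lambda_{z_j}\ge Q^{-(1-2^{-k})}=\eta$. Since $h$ increases by at least one along each edge, (5) holds. Thus $v(n)=n^{\alpha_k-1}$.

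The exponents $\alpha_k$ decrease to $1/2$. The order of $V$ is therefore set by the smallest finite $k$ among the graphs. If there is none, $V(n)=O(n^{-1/2})$.

*Every exponent occurs.* The family $[-1,1]^J$ has a blind spot, which gives $k=0$. In the one-dud family, a choice with positive value must make arm $j$ the dud of $\nu^j$. Let $h_j\le1$ be the common mean of the other arms under $\nu^j$. Then $g_j=h_j$ and $y_j=\max_{l>j}h_l$, with $y_J=0$.

A value of at least $\eta$ requires $h_J\ge\eta$ and $h_{j+1}^2\le h_j/(\eta n)$. As above, this gives $\eta\le n^{\alpha_{J-1}-1}$. For $\eta$ equal to this bound, the choice $h_j=(\eta n)^{-(1-2^{1-j})}$ has value at least $\eta/2$. So this family has $k=J-1$.

For $1\le k<J-1$, take the one-dud family on $k+1$ arms and add arms with known mean $-1$. This cannot increase $V$, as restricting a choice to the original arms shows. It does not decrease $V$ either, since the added arms can be ordered first, with $g_j\ge1$ and $y_j=0$. ∎

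#### A.3.2 Proof of Theorem 5

*Lower bound.* We may assume $\omega(N)>N^{-1/2}$. Take $N^{-1/2}\le\eta<\omega(N)$. There are $\mu,\nu$ with $\nu^*-\mu^*>s\eta$, where $s=1+NW^2$ and $W=W_\eta(\mu,\nu)$. Note that $W\le s/(2\sqrt N)\le s\eta/2$. On $K_\eta(\mu)$ we therefore have
$$\Delta_\nu\ge\nu^*-\mu^*-W\ge s\eta/2,\qquad(\nu-\mu)^2\le s/N .$$
So $(\mu,\nu)$ with weights $(1,s)$ is an $(N,\eta/2)$-trap of depth one. Theorem 1 gives $Z^{\rm fix}\ge N\eta/(16e)$, and we let $\eta$ increase to $\omega(N)$.

*Upper bound.* We use the following inequality of Brudnyi and Ganzburg [1973]. If $P\subset\mathbb R^q$ is a convex body, $E\subseteq P$ has positive volume, and $f$ is a polynomial of degree at most $r$, then
$$\sup_P|f|\le\Big(\frac{4q\,\mathrm{vol}\,P}{\mathrm{vol}\,E}\Big)^r\sup_E|f|.$$

**Lemma 6.** *Let $K$ be nonempty, compact and convex, and let $f_1,\dots,f_m$ be polynomials of degree at most $r$, with $m\le L$. Some $x\in K$ satisfies $|f_k(x)|\ge\kappa^{-1}\max_K|f_k|$ for all $k$.*

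*Proof.* The case $m=1$ is trivial. Otherwise let $b_k$ maximize $|f_k|$ on $K$. Take $x=\sum_l\lambda_lb_l$, with $\lambda$ uniform on the $(m-1)$-dimensional simplex. Each $f_k(x)$ is a polynomial in $\lambda$ of degree at most $r$, and its largest absolute value is $\max_K|f_k|$. By the inequality above, the $k$th requirement fails with probability at most $4(m-1)\kappa^{-1/r}=(m-1)/L^2<1/m$. A union bound finishes the proof. ∎

By Theorem 2, it is enough to show that, for $n\le N$,
$$\rho(n)\le3\,\omega(n/\kappa^2)+n^{-1/2}.$$
Let $\delta>\omega(n/\kappa^2)$. Suppose there is an $(n,\eta)$-trap of depth $m\le\log_2(2/\eta)$ with $\eta>3\delta+n^{-1/2}$. Then $m\le L$. The set $K=K_\delta(\mu_0)$ is convex and disjoint from $S_0$.

Apply Lemma 6 to $f_k=\mu_k-\mu_0$. The resulting arm $x$ lies in some $S_k$ with $k\ge1$, so $W_\delta(\mu_0,\mu_k)^2\le\kappa^2s_k/n$. By (3),
$$\mu_k^*-\mu_0^*\le\delta(1+s_k).$$
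Evaluating at $x$, on the other hand,
$$\mu_k^*-\mu_0^*=\Delta_{\mu_k}(x)-\Delta_{\mu_0}(x)+f_k(x)\ge s_k\eta-\delta-\sqrt{s_k/n}.$$
Since $s_k\ge1$, these two bounds give $\eta\le3\delta+n^{-1/2}$, a contradiction. ∎

#### A.3.3 Proof of Theorem 6

We bound $\omega$ and apply Theorem 5. By Lemma 1, the remaining terms in that theorem are $\tilde O(d\sqrt N)$. They are absorbed in each claimed upper bound when $d^2\le N$. When $d^2>N$, the trivial bound $2N$ suffices.

For the upper bounds, fix $\mu,\nu\in\mathcal M$ with maximizers $a,b$. Write $f=\nu-\mu$, $G=\nu^*-\mu^*$, $K=K_\eta(\mu)$ and $W=\max_K|f|$. If $b\in K$, then
$$G\le f(b)\le W\le\eta+W^2/(4\eta).$$
This implies each of the bounds on $G$ below, so we assume $b\notin K$.

*(i)* Let $\eta\le2$. Some $x$ on the segment from $a$ to $b$ has $\Delta_\mu(x)=\eta$. Concavity gives $\nu(x)\ge\nu(a)$, so $2W\ge f(x)-f(a)\ge\eta$. Hence $G\le2\le\eta+8W^2/\eta^2$, and $\omega(n)\le2n^{-1/3}$.

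*(ii)* Choose a linear $\mu$ that is uniquely maximized at a vertex $a$. Then $\Delta_\mu(x)\ge c|x-a|$ on the polytope for some $c>0$. Since $d\ge2$, some linear $f$ vanishes at $a$ and is positive at another arm. Scale $f$ so that $\nu=\mu+f$ has $\nu^*>\mu^*$, and then scale both $\mu$ and $\nu$ into $\mathcal M$. For this pair, $G$ is a positive constant and $W_\eta=O(\eta)$. Thus $\omega(n)=\Omega(n^{-1/3})$.

*(iii)* Let $\ell=|b-a|$ and $s=\sqrt{\eta/c_2}/\ell$. Since $b\notin K$, we have $s<1$. The arm $x=a+s(b-a)$ lies in $K$. By concavity,
$$2W\ge f(x)-f(a)\ge s\,\Delta_\nu(a).$$
Squaring and using $\Delta_\nu(a)\ge c_1\ell^2$ gives $\Delta_\nu(a)\le4c_2W^2/(c_1\eta)$. Hence
$$G=\Delta_\nu(a)+f(a)\le\eta+\frac{5c_2}{c_1}\frac{W^2}\eta,$$
and $\omega(n)\le\sqrt{5c_2/(c_1n)}$.

*(iv), upper bound.* Constants here depend only on $p$. Since $b\notin K$, we have $\mu^*>0$ and $\|a\|_p=1$. The derivative of $\|\cdot\|_p^p$ at $a$ is the linear function $p\mu/\mu^*$. Define
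$$\Psi(y)=\|a+y\|_p^p-1-p\,\mu(y)/\mu^* .$$
For scalars, $|a+y|^p-|a|^p-p\,\mathrm{sgn}(a)|a|^{p-1}y$ is within constant factors of $y^2(|a|+|y|)^{p-2}$. Indeed, the two expressions agree when $a=0$, and otherwise homogeneity reduces to $a=1$. Their ratio is then continuous and positive, with limit $p(p-1)/2$ at $y=0$ and limit $1$ at infinity. Summing over coordinates gives $\Psi(sy)\le Cs^\gamma\Psi(y)$ for $0\le s\le1$.

Put $y=b-a$ and $\Delta=\Delta_\mu(b)\le2\mu^*$. Then $\Psi(y)\le p\Delta/\mu^*$. For $0<s\le1/4$, let $z=a+sy$ and $\zeta=\mu(z)/\mu^*$, so that $1/2\le\zeta\le\|z\|_p\le1$. By Bernoulli's inequality,
$$\|z\|_p^p=1+p(\zeta-1)+\Psi(sy)\le\zeta^p+\Psi(sy).$$
The arm $x=z/\|z\|_p$ therefore has
$$\Delta_\mu(x)=\mu^*\Big(1-\frac\zeta{\|z\|_p}\Big)\le\mu^*\Big(1-\frac{\zeta^p}{\|z\|_p^p}\Big)\le2^p\mu^*\Psi(sy)\le C_1s^\gamma\Delta .$$

Choose $s=\min\{1/4,(\eta/(C_1\Delta))^{1/\gamma}\}$. Then $x\in K$, and $|f(z)|\le|f(x)|\le W$ by linearity. Since $sb=z-(1-s)a$, we obtain $f(b)\le2W/s$. Consequently,
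$$G=f(b)-\Delta\le8W+2W(C_1\Delta/\eta)^{1/\gamma}-\Delta .$$
Because $\Delta\le2$, we have $\Delta^{1/\gamma}\le\sqrt{2\Delta}$. Maximizing over $\Delta$ and using $8W\le\eta+16W^2/\eta$ gives $G\le\eta+C_2W^2\eta^{-2/\gamma}$ for $\eta\le1$. Hence $\omega(n)=O(n^{-\gamma/(2+\gamma)})$.

*(iv), lower bounds.* For $p<2$, take $\mu(x)=x_1/4$ and $\nu(x)=x_1/4+3x_2/4$. Then $G\ge1/2$. For $\eta\le1/4$, every $x\in K_\eta(\mu)$ has $|x_2|^p\le1-(1-4\eta)^p\le8\eta$. So $W_\eta\le(8\eta)^{1/p}$, and $\omega(n)=\Omega(n^{-p/(2+p)})$.

For $p\ge2$, let $\eta=1/(4\sqrt N)$, $\mu_0(x)=2\eta x_1$ and $\mu_1=-\mu_0$, with unit weights. Then $S_0$ contains the arms with $x_1\le1/2$, and $S_1$ contains the rest. Theorem 1 gives $Z^{\rm fix}=\Omega(\sqrt N)$.

Finally, let $p=2$. Theorem 24.2 of Lattimore and Szepesvári [2020] applies to the Euclidean ball with unit Gaussian noise and $d\le2N$. It states that every centralized policy has regret at least $d\sqrt N/(16\sqrt3)$ for some $\theta$ with $|\theta|^2=d^2/(48N)$. For $N\ge d^2$, this $\theta$ belongs to our family. A planner together with agents who follow a fixed ranking forms a centralized policy, so the same bound holds for $Z^*$. ∎
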